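# A Short Analysis of Metric Forest Completion via Merging

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a simpler proof of the main theorem of Veldt et al. (2026), which bounds the weight of a spanning tree obtained by completing a forest with edges incident to chosen representative points. The theorem gives a factor $\alpha\le 2$ for metric forest completion and a factor $\alpha\gamma$ for the metric minimum spanning tree problem, where $\gamma$ measures the quality of the forest. Our proof rests on one observation: merging two components saves the smaller of their covering radii, and this saving pays for moving the connecting edge to a representative. Both guarantees then follow from a single inequality. Separately, a second merging argument improves the worst-case factor for minimum spanning trees from $2\gamma$ to $\gamma+1$, which is asymptotically tight for every $\gamma$.

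## 1 Introduction

Approximating a minimum spanning tree (MST) of $n$ points in a general metric space requires $\Omega(n^2)$ distance queries (Indyk, 1999). To get around this barrier, Veldt et al. (2025) proposed a learning-augmented model in which a heuristic supplies a forest and the algorithm connects its components. They called the resulting problem *metric forest completion* (MFC). Using one representative point per component, they obtained factors of $2.62$ for MFC and $2\gamma+1$ for metric MST.

Veldt et al. (2026) extended the algorithm to arbitrary sets of representatives. Their main theorem gives instance-specific factors $\alpha$ and $\alpha\gamma$, and hence worst-case factors $2$ and $2\gamma$. Its proof, the simplest we are aware of, has two stages. The first compares the output with an optimal completion, by assigning the edges of an optimal tree in a contracted graph to distinct endpoints. The second compares that optimal completion with an MST.

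**Our contributions: a shorter proof and a sharper bound.** We prove the same theorem, with the same hypotheses and constants, by repeating one merging step (Section 3.1). The merges can be made in any order and can be guided by any spanning tree. As a result, both the assignment of edges to endpoints and the second stage disappear. Section 3.2, which the main proof does not use, applies the same outline to obtain the factor $\gamma+1$.

## 2 Preliminaries and Related Work

Let $(\mathcal X,d)$ be a finite metric space, viewed as a complete graph with edge weights $d$. We identify forests with their edge sets and write $w(F)$ for the total weight of $F$. The definitions below are those of Veldt et al. (2025; 2026).

**The initial forest.** The input includes a forest $E_t$ whose components $\mathcal P=\{P_1,\dots,P_t\}$ partition $\mathcal X$. For a spanning tree $T$, let $T(\mathcal P)$ consist of the edges of $T$ with both endpoints in the same $P_i$. The *overlap* of the forest is

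$$\gamma=\frac{w(E_t)}{\max\{w(T(\mathcal P)) : T\text{ is an MST of }\mathcal X\}}.$$

We assume $w(E_t)>0$, since otherwise all components are singletons and the algorithm below is exact. In claims involving $\gamma$ we assume that the denominator is positive, since they are vacuous when $\gamma=\infty$.

**Metric forest completion.** A *completion* is a spanning tree of $\mathcal X$ that contains $E_t$. MFC asks for a lightest completion.

**Existing MFC approximation.** Let $R\subseteq\mathcal X$ be a set of *representatives* that meets every $P_i$. Call an edge *allowed* if it has an endpoint in $R$. The algorithm MultiRepMFC$(R)$ finds the lightest allowed edge between each pair of components, and adds to $E_t$ an MST of the resulting graph on $t$ nodes. In other words, its output $\hat T$ is a lightest completion among those that add only allowed edges. This is all we use about the algorithm. With one representative per component, it is the algorithm MFC-Approx of Veldt et al. (2025).

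**Related techniques.** Two ingredients of our proof come from Veldt et al. The first is moving an endpoint of an edge to a representative, at a price of at most the smaller of two radii (2025, proof of Lemma 4.1 in the arXiv version; see also 2026, Theorem 1). The second is splitting an MST into edges within and between components. Charging a merge to the smaller of its two parts is a familiar device, as in union by size and the elder rule of persistent homology (Edelsbrunner and Harer, 2010). Section 3.2 maintains a reference tree and removes its nonterminals of degree at most two, as is standard for Steiner problems (see, e.g., Berman et al., 2008).

## 3 Analyzing the Multi-representative Algorithm by Merging

### 3.1 Approximation analysis for fixed $R$

The *cost* of a set $C\subseteq\mathcal X$ that meets $R$ is its covering radius,

$$\operatorname{cost}(C)=\max_{x\in C}\ \min_{r\in R\cap C} d(x,r).$$

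Write $\operatorname{cost}(\mathcal P,R)=\sum_{i=1}^t\operatorname{cost}(P_i)$. When two sets merge, every point keeps the representatives it had, so

$$\operatorname{cost}(C\cup D)\le\max\{\operatorname{cost}(C),\operatorname{cost}(D)\}. \tag{1}$$

**Theorem 1** (Veldt et al., 2026, Theorem 1). *Let $\alpha=1+\operatorname{cost}(\mathcal P,R)/w(E_t)$. The output of* MultiRepMFC$(R)$ *weighs at most $\alpha$ times as much as an optimal completion, and at most $\alpha\gamma$ times as much as an MST of $\mathcal X$.*

*Proof.* Fix any spanning tree $T$. We grow a forest $F$ from $E_t$, paying for new edges out of the nonnegative budget

$$\Phi(F)=\sum_{\text{components } C\text{ of }F}\operatorname{cost}(C)\;+\;w(\text{edges of $T$ between different components of $F$}).$$

While $F$ is disconnected, some edge $(x,y)$ of $T$ joins two components $C\ni x$ and $D\ni y$, named so that $\operatorname{cost}(C)\le\operatorname{cost}(D)$. Add the allowed edge from $y$ to the representative in $C$ nearest to $x$. By the triangle inequality, it weighs at most $\operatorname{cost}(C)+d(x,y)$. The budget covers this: its first term drops by at least $\operatorname{cost}(C)$ by (1), and its second term drops by at least $d(x,y)$. We therefore reach a completion by adding allowed edges of total weight at most $\Phi(E_t)$, so

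$$w(\hat T)\le w(E_t)+\Phi(E_t)=\alpha\,w(E_t)+w(T)-w(T(\mathcal P)). \tag{2}$$

For the first claim, take $T$ to be an optimal completion, so that $T(\mathcal P)=E_t$, and put $\lambda=\alpha$. For the second, take $T$ to be an MST attaining $\gamma$, and put $\lambda=\alpha\gamma$. In both cases $\alpha\,w(E_t)=\lambda\,w(T(\mathcal P))$, so the optimality of $T$ and (2) give

$$0\le w(\hat T)-w(T)\le(\lambda-1)\,w(T(\mathcal P)).$$

Thus $\lambda\ge1$, the right side is at most $(\lambda-1)\,w(T)$, and $w(\hat T)\le\lambda\,w(T)$. ∎

The worst-case factors follow as they do in the original paper.

**Corollary 2** (Veldt et al., 2026). *For every $R$, the algorithm achieves factor $2$ for MFC and factor $2\gamma$ for metric MST.*

*Proof.* The initial tree on $P_i$ contains a path from each of its points to a representative, so its weight is at least $\operatorname{cost}(P_i)$. Summing over $i$ gives $\alpha\le2$. ∎

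**Comparison with the earlier proof.** Both proofs use the triangle inequality and the minimality of $\hat T$. The earlier proof also takes four steps that ours avoids.

1. It expresses the MFC optimum as an MST of the contracted graph under a second weight function, given by closest pairs. We need no description of the optimum, because (2) holds for every spanning tree.
2. It peels leaves from that tree to assign each edge to a distinct endpoint, so that no radius is charged twice. We need no such assignment, nor a root or an ordering to produce one. By (1), a radius leaves the budget at the moment it is spent.
3. It proves separately that an optimal completion is within a factor $\gamma$ of an MST, by showing that the MST's crossing edges span the contracted graph. We substitute the MST into (2).
4. It relies on $\gamma\ge1$, a consequence of MST optimality taken from Veldt et al. (2025). The sign condition we need, $\lambda\ge1$, is read off from the final inequality.

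### 3.2 A sharper worst-case guarantee

The factor $2\gamma$ is the product of a loss of $2$ from restricting the edges and a loss of $\gamma$ from keeping the initial forest. Merging with a different budget shows that the two errors only add.

**Theorem 3.** *For every $R$, the edges added by* MultiRepMFC$(R)$ *have total weight at most that of an MST of $\mathcal X$. Consequently, the algorithm is a $(\gamma+1)$-approximation for metric MST.*

*Proof.* We maintain a forest $F$ with exactly one *marked* representative in each component, and a tree $S$ on a subset of $\mathcal X$ that includes all marked points. Initially $F=E_t$ and $S$ is an MST of $\mathcal X$. While $S$ has at least two vertices, we remove one without increasing $w(F)+w(S)$.

If an unmarked vertex has degree at most two in $S$, delete it, and join its neighbors if it had two. By the triangle inequality, $w(S)$ does not increase.

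Otherwise every leaf of $S$ is marked. We claim that some leaf and its neighbor lie in different components of $F$. Let $x,y$ be the first two vertices of a longest path in $S$, so that $x$ is a leaf. If $x$ and $y$ share a component, then $y$ is unmarked. It therefore has degree at least three, and so has a neighbor $x'$ off the path. Since the path is longest, $x'$ is a leaf. Being marked, $x'$ lies outside the component of $x$ and $y$. This proves the claim.

Move the edge at such a leaf from $S$ to $F$, delete the leaf from $S$, and unmark it. The edge is allowed, and the merged component of $F$ keeps exactly one mark.

When $S$ is a single vertex, only one mark remains, so $F$ is a completion. The edges added to $F$ weigh no more than the original $S$, which proves the first statement. The second follows because, by the definition of $\gamma$, the initial forest weighs at most $\gamma$ times as much as an MST. ∎

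**Tight instance.** Veldt et al. (2026, Theorem 3) show tightness at $\gamma=1$, where $2\gamma$ and $\gamma+1$ coincide. Adding points to their construction covers all larger values.

**Theorem 4.** *For every real $g\ge1$, there is a sequence of instances with one representative per component along which $\gamma\to g$ and the algorithm's ratio for metric MST tends to $g+1$.*

*Proof.* For an integer $p\ge2$, let $N=\lceil gp\rceil$ and $\varepsilon=1/p$. Take $p$ representatives and $N$ other points. Distinct nonrepresentatives are at distance $\varepsilon$, and all other distinct pairs are at distance $1$. This is a metric. Let $E_t$ consist of $p$ stars centered at the representatives, each containing at least one other point. Every forest edge and every allowed edge has weight $1$, so $w(E_t)=N$ and $w(\hat T)=N+p-1$.

An MST spans the nonrepresentatives with edges of weight $\varepsilon$ and uses $p$ further edges of weight $1$. Its weight is $p+\varepsilon(N-1)$, which lies between $p$ and $p+g$. The $p$ unit edges can be chosen inside the stars, so the denominator of $\gamma$ also lies between $p$ and $p+g$. Letting $p\to\infty$ gives both limits. ∎

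## 4 Conclusions and Discussion

Both guarantees for MultiRepMFC follow from the fact that a union has covering radius no larger than the larger radius of its two parts. Each merge then pays for its own edge, whichever spanning tree serves as the benchmark. A second budget gives the tight worst-case factor $\gamma+1$ for metric MST. The lower bound concerns this algorithm with arbitrarily chosen representatives. It does not settle the question, raised by Veldt et al. (2026), of whether another subquadratic algorithm can beat the factor $2$ for MFC.
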